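\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[textwidth=16cm, textheight=24cm, marginratio=1:1]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Ann}{Ann}
\newcommand{\K}{\mathbb{K}}

\title{Rank and Subrank of Structure Tensors of Modules\\ in Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, over an infinite field, the structure tensor of every commutative algebra of dimension $n$ with $d$ generators has rank at most $22^d n$ and subrank at least $22^{-d} n$. The algebra need not be smoothable. To every $n$-dimensional module with $r$ generators over a polynomial ring in $d$ variables we attach a semisimple module of the same dimension, such that each of the two structure tensors is a restriction of $2^{O(d)}(1+\log r)$ copies of the other. Here the structure tensor records the action of all polynomials. As a consequence, the irreversibility barrier of Bl\"aser, Lysikov and Wojtala disappears in the limit along every sequence of commutative algebras with $o(\log n)$ generators, and this range cannot be enlarged.
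\end{abstract}

\section{Introduction}
\label{section-introduction}

Fast matrix multiplication algorithms are usually obtained by restricting powers of an intermediate tensor $t$. Christandl, Vrana and Zuiddam \cite{CVZ} showed that a bound on the exponent $\omega$ obtained in this way is at least $2\,i(t)$. The \emph{irreversibility} $i(t) \geq 1$ compares the asymptotic rank of $t$ with its asymptotic subrank. Bl\"aser and Lysikov \cite{BL20} proved that $i(t) > 1$ for structure tensors of non-semisimple algebras, and Wojtala \cite{Woj} proved it for non-semisimple modules over polynomial rings.

Both results concern tensors of bounded size, and it is pointed out in \cite{Woj} that they leave room for sequences of growing dimension. Such sequences turned out to matter. The bound $\omega \leq 9/4$ \cite{OAI} uses multiplication of univariate polynomials of growing degree, whose irreversibility tends to $1$ \cite[Section 1.4.1]{ABZ}. So one wants to know how far a large algebra or module can be from a semisimple one, when both are viewed as tensors.

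For one generator the answer is classical: by interpolation, $\K[x]/(f)$ has rank at most $2n-1$, where $n = \deg f$ (see \cite{BCS}). For more generators there are results on \emph{border} rank over algebraically closed fields. A commutative algebra has border rank $n$ exactly when it is smoothable \cite{BL16}, and this fails in general from three generators on \cite{Iar}. Lech's inequality \cite{Lech} presents a local algebra with $d$ generators as a quotient of a complete intersection of dimension at most $d!\,n$, which bounds the border rank by $d!\,n$. Modules in two variables have border rank $n$ by the theorem of Motzkin and Taussky \cite{MT}. On the other side, Strassen \cite{Str91} computed the asymptotic subrank of $\K[x]/(x^n)$, and border subranks of algebras are studied in \cite{CGZ}. We are not aware of an earlier linear bound on the rank itself that covers all algebras with two generators.

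Our first result determines the rank and the subrank of every commutative algebra, up to a factor that depends only on the number of generators. Throughout, $\K$ is an infinite field of arbitrary characteristic, $d \geq 1$, and $\log$ is the logarithm to base $2$. We write $R$ for rank, $Q$ for subrank and $\sigma_A$ for the structure tensor of $A$.

\begin{theorem}
\label{thm-algebras}
Let $A$ be a commutative $\K$-algebra of dimension $n$ generated by $d$ elements. Then
\[ 22^{-d}\, n \;\leq\; Q(\sigma_A) \;\leq\; R(\sigma_A) \;\leq\; 22^{d}\, n. \]
\end{theorem}

Thus, in a fixed number of variables, multiplication modulo an arbitrary zero-dimensional ideal has linear bilinear complexity. In characteristic zero the number $22$ can be replaced by $4$, see Section \ref{section-characteristic-zero}.

Our second result is a structure theorem for modules. Let $M$ be a finite-dimensional module over $S = \K[x_1, \ldots, x_d]$, let $A = S/\Ann(M)$, and let $\sigma_M$ be the tensor of the action $A \times M \to M$. Pick general elements of $M$ one at a time, and let $\lambda_i$ be the amount by which the $i$-th one increases the dimension of the generated submodule. Let $D_\lambda$ be the structure tensor of the semisimple module $\K^{\lambda_1} \oplus \K^{\lambda_2} \oplus \cdots$ over the algebra $\K^{\lambda_1}$.

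\begin{theorem}
\label{thm-modules}
There is an absolute constant $C \in \mathbb{N}$ with the following property. Let $M$ be an $S$-module of dimension $n \geq 1$ whose minimal number of generators is $r$, and let $\kappa = C^d (1 + \lfloor \log r \rfloor)$. Then each of the tensors $\sigma_M$ and $D_\lambda$ is a restriction of the direct sum of $\kappa$ copies of the other. Moreover,
\[ n \leq R(\sigma_M) \leq \kappa\, n \qquad \text{and} \qquad C^{-d} \dim A \leq Q(\sigma_M) \leq \dim A. \]
\end{theorem}

So every tensor parameter that is monotone under restriction and subadditive under direct sum has, up to the factor $\kappa$, the same value on $M$ as on its semisimple model. This covers rank, border rank, asymptotic rank and all points of Strassen's asymptotic spectrum \cite{Str88}. A bound on $\dim A$ that is linear in $n$ is the subject of recent work of Luo, Song and Zeng \cite{LSZ}. Our proof passes through such a bound. Since $\dim A$ is only a flattening rank of $\sigma_M$, it does not by itself bound the rank from above.

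The two theorems describe what becomes of the barrier in unbounded dimension.

\begin{corollary}
\label{corollary-barrier}
\begin{enumerate}
\item[(a)] Let $d \leq (\log n)/9$. Every commutative algebra of dimension $n$ with $d$ generators has irreversibility at most $1 + 18 d/\log n$. If $2^d$ divides $n$, then some such algebra has irreversibility at least $1 + d/(13 \log n)$.
\item[(b)] Along any sequence of modules with $n \to \infty$ and $d = o(\log n)$ we have $R(\sigma_M) = n^{1+o(1)}$. Along such a sequence $i(\sigma_M) \to 1$ if and only if $\log \dim A / \log n \to 1$.
\end{enumerate}
\end{corollary}

Over an algebraically closed field, a concise tensor of minimal border rank in $\K^n \otimes \K^n \otimes \K^n$ with an invertible slice is of the form $\sigma_M$ with $\dim A = n$ (see \cite{LM, JJ}). So a sequence of these tensors can keep its irreversibility away from $1$ only if the algebras $A$ need $\Omega(\log n)$ generators.

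The proofs rest on a nonlinear change of coordinates. We replace the given generators of $A$ by general elements of $A$ and look at the initial ideal of their relations. For general linear changes of coordinates, Galligo and Bayer--Stillman showed that the initial ideal is stable under triangular linear substitutions (see \cite[Section 15.9]{Eis}). We adapt that idea and obtain stability under quadratic substitutions. This forces the standard monomials to form a cube, up to a constant factor in each direction on average, and Theorem \ref{thm-algebras} follows by interpolation. For modules we add the maximal rank argument of Flanders \cite{Fla}. It produces an element of $A$ that maps all of $M$ into a subspace where interpolation applies.

The exponential dependence on $d$ is necessary in both subrank bounds and in the rank bound for modules, see Remark \ref{remark-exponential}. Our bounds do not decide which non-smoothable algebras have asymptotic rank exactly $n$. We also do not know whether the logarithm in Theorem \ref{thm-modules} is needed.

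\begin{question}
For fixed $d$, does every $n$-dimensional module over $\K[x_1, \ldots, x_d]$ have a structure tensor of rank $O(n)$?
\end{question}

\section{Definitions}
\label{section-definitions}

Let $S = \K[x_1, \ldots, x_d]$ and let $S_{\leq j}$ be the space of polynomials of degree at most $j$. All other algebras are commutative, unital, non-zero and finite-dimensional. Dimensions are taken over $\K$. For an algebra $A$ and a tuple $u \in A^d$ we write $\ev_u \colon S \to A$ for the homomorphism $f \mapsto f(u)$. Since $\K$ is infinite, finitely many non-empty Zariski open subsets of a vector space always have a common point.

We identify tensors with bilinear maps. A tensor $s$ is a \emph{restriction} of $t$, written $s \leq t$, if $s(a,b) = \gamma(t(\alpha(a), \beta(b)))$ for some linear maps $\alpha, \beta, \gamma$. The direct sum of $c$ copies of $t$ is denoted by $c \cdot t$. The unit tensor $\langle a \rangle$ is the coordinatewise multiplication on $\K^a$. The \emph{rank} $R(t)$ is the least $a$ with $t \leq \langle a \rangle$, and the \emph{subrank} $Q(t)$ is the largest $a$ with $\langle a \rangle \leq t$. We put
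\[ \widetilde{R}(t) = \lim_{j \to \infty} R(t^{\otimes j})^{1/j}, \qquad \widetilde{Q}(t) = \lim_{j \to \infty} Q(t^{\otimes j})^{1/j}, \qquad i(t) = \frac{\log \widetilde{R}(t)}{\log \widetilde{Q}(t)}, \]
with $i(t) = \infty$ if $\widetilde{Q}(t) = 1$. If $N$ is the rank of any flattening of $t$, then $Q(t) \leq \widetilde{Q}(t) \leq N \leq \widetilde{R}(t) \leq R(t)$.

Let $M$ be a non-zero $S$-module of dimension $n$ and let $A = S/\Ann(M)$. The \emph{structure tensor} $\sigma_M$ is the action $A \times M \to M$. Its flattening ranks are $\dim A$, $n$ and $n$. For $M = A$ we get the structure tensor $\sigma_A$ of the algebra. For a subspace $Y \subseteq A$ we write $\sigma_M|_Y$ for the action $Y \times M \to M$. Clearly
\begin{equation}
\label{eq-splitting}
A = Y_1 + \cdots + Y_s \quad \Longrightarrow \quad \sigma_M \leq \sigma_M|_{Y_1} \oplus \cdots \oplus \sigma_M|_{Y_s}.
\end{equation}
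In \cite{Woj} there are $n-1$ variables and only polynomials of degree at most one act. That tensor is a restriction of ours, and the two are restrictions of each other when these polynomials span $A$. In our statements $d$ can be the size of any generating set of the algebra $A$, which may be far smaller than $n-1$.

Let $\nu = (\nu_1 \geq \cdots \geq \nu_r)$ be a partition, with $\nu_i = 0$ for $i > r$. We denote by $D_\nu$ the bilinear map
\[ \K^{\nu_1} \times \bigoplus_{i} \K^{\nu_i} \to \bigoplus_{i} \K^{\nu_i}, \qquad \big( (a_p)_p, \: (b_{ip})_{i,p} \big) \mapsto (a_p b_{ip})_{i,p}. \]
Its rank is at most $\sum_i \nu_i$. If $\nu$ has $\rho$ parts, all equal to $a$, we write $D(a, \rho)$ for $D_\nu$. In particular $D(a,1) = \langle a \rangle$, and $D(1,\rho)$ multiplies a vector of length $\rho$ by a scalar. If $\nu'_p = |\{ i : \nu_i \geq p \}|$ are the column lengths of $\nu$, then
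\begin{equation}
\label{eq-columns}
D_\nu \simeq \bigoplus_{p} D(1, \nu'_p).
\end{equation}
Hence $D_{c\nu} \simeq c \cdot D_\nu$ for a positive integer $c$. Also $D_\mu \leq D_\nu$ whenever $\mu_i \leq \nu_i$ for all $i$.

Let $r$ be the minimal number of generators of $M$. Let $\Lambda_i$ be the largest dimension of a submodule of $M$ generated by $i$ elements, and put $\lambda_i = \Lambda_i - \Lambda_{i-1}$. Attaining $\Lambda_i$ is an open condition. So we can fix $v_1, \ldots, v_r \in M$ such that, for each $i$, any $i$ of them generate a submodule of dimension $\Lambda_i$. We put
\[ M_i = A v_1 + \cdots + A v_i, \qquad I_i = \{ a \in A : a v_i \in M_{i-1} \}. \]
Then $A/I_i \simeq M_i/M_{i-1}$ has dimension $\lambda_i$. The module $M_{i+1}/M_i$ is a quotient of $(M_{i-1} + A v_{i+1})/M_{i-1}$, so $\lambda_{i+1} \leq \lambda_i$. Thus $\lambda = (\lambda_1, \ldots, \lambda_r)$ is a partition of $n$ with $r$ non-zero parts. It is the partition in Theorem \ref{thm-modules}.

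\begin{example}
\label{example-four}
Let $M = \K^4$, with four variables acting as the matrix units $E_{13}, E_{14}, E_{23}, E_{24}$. Then $\dim A = 5$. A general vector generates a submodule of dimension $3$, and two general vectors generate $M$. So $\lambda = (3,1)$ and $D_\lambda \simeq D(1,2) \oplus \langle 2 \rangle$.
\end{example}

We use two families of subspaces of $S$. For $t \geq 1$ let $B_t$ be spanned by the monomials in which every exponent is less than $t$, and let $P_t = S_{\leq (t-1)d}$. Then
\begin{equation}
\label{eq-dimensions}
\dim B_t = t^d, \qquad \dim P_t = \binom{td}{d} \leq (et)^d,
\end{equation}
where $e$ is Euler's number. We have $B_t \subseteq P_t$, $B_s B_t \subseteq B_{s+t-1}$ and $P_s P_t \subseteq P_{s+t}$.

The next example shows why linear changes of coordinates are not enough for us.

\begin{example}
\label{example-tail}
Let $s \geq 2$ and $A = \K[x,y]/\big( y\,(x,y)^s + (x^{s^2}) \big)$, so that $n = s^2 + s(s+1)/2$. The monomial basis contains $x^a$ for $a < s^2$ and $y^b$ for $b \leq s$. Products of basis monomials therefore span a space of polynomials of dimension at least $s^3$, and interpolation in this space costs $\Omega(n^{3/2})$ multiplications. After any linear change of coordinates we still need polynomials of degree $s^2 - 1$ to span $A/(y)$.

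Now take the generators $u_1 = x$ and $u_2 = y + x^s$. For $b \geq 1$ we have
\[ x^a y^b = (u_2 - u_1^s)\, u_1^a u_2^{b-1}, \qquad x^{a+sb} = u_1^a u_2^b - x^a y^b. \]
So polynomials of degree at most $2s$ in $u_1, u_2$ span $A$, and interpolation costs $O(n)$ multiplications.
\end{example}

\section{Rank and Subrank of Structure Tensors of Modules}
\label{section-main-part}

We first derive the corollary from the two theorems.

\begin{proof}[Proof of Corollary \ref{corollary-barrier}]
(a) We have $\log 22 < 4.5$ and $\log n - 4.5\,d \geq (\log n)/2$. Theorem \ref{thm-algebras} gives
\[ i(\sigma_A) \leq \frac{\log n + 4.5\,d}{\log n - 4.5\,d} \leq 1 + \frac{18\,d}{\log n}. \]
For the second claim let $n = 2^d N$, let $q$ be a product of $N$ distinct monic linear polynomials in $x_1$, and let $A = S/(q^2, x_2^2, \ldots, x_d^2)$. Then $\sigma_A \simeq \langle N \rangle \otimes W^{\otimes d}$, where $W$ is the structure tensor of $\K[x]/(x^2)$. The asymptotic subrank is the minimum over all spectral points \cite{Str88}, and $\widetilde{Q}(W) = 3 \cdot 2^{-2/3}$ \cite{Str91}. Hence $\widetilde{Q}(\sigma_A) = N (3 \cdot 2^{-2/3})^d$, and so
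\[ \log \widetilde{Q}(\sigma_A) = \log n - (5/3 - \log 3)\, d \leq \log n - d/13. \]
Since $\widetilde{R}(\sigma_A) \geq n$, the claim follows.

(b) Here $r \leq n$, so $\kappa = n^{o(1)}$. By Theorem \ref{thm-modules} both $R(\sigma_M)$ and $\widetilde{R}(\sigma_M)$ equal $n^{1+o(1)}$, while $\log \widetilde{Q}(\sigma_M) = \log \dim A - o(\log n)$.
\end{proof}

Let $\prec$ be the graded lexicographic order on monomials. For an algebra $A$, a tuple $u \in A^d$ and a monomial $\mu$ we put
\[ h_\mu(u) = \dim \operatorname{span} \{ \tau(u) : \tau \text{ a monomial}, \ \tau \preceq \mu \}. \]
Suppose that $A$ has dimension $n$ and is generated by $d$ elements. We call $u \in A^d$ \emph{generic} if it maximizes $h_\mu$ on $A^d$ for every $\mu$.

Generic tuples form a non-empty open set. Indeed, $h_\mu(u)$ is the rank of a matrix whose entries are polynomials in $u$, so each $h_\mu$ is maximal on a non-empty open set. For some $\mu_0$ the maximum is $n$, and then only the finitely many conditions with $\mu \preceq \mu_0$ matter. This also shows that a generic tuple generates $A$.

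Both theorems rest on the following statement.

\begin{proposition}
\label{proposition-generic}
Let $A$ be an algebra of dimension $n$ generated by $d$ elements. There is an integer $k = k(A) \geq 1$ such that, for every generic $u \in A^d$, the map $\ev_u$ is injective on $B_k$ and maps $P_{4k}$ onto $A$. In particular
\begin{equation}
\label{eq-k}
k^d \leq n \leq 22^d \lceil k/2 \rceil^d.
\end{equation}
\end{proposition}

We prove it after two lemmas. Fix a generic $u$ and let $J$ be the initial ideal of $\ker \ev_u$ with respect to $\prec$. Monomials outside $J$ are called \emph{standard}. A monomial $\mu$ is standard exactly when $\mu(u)$ is not in the span of the $\tau(u)$ with $\tau \prec \mu$. Hence $h_\mu(u)$ is the number of standard monomials $\tau \preceq \mu$, and $J$ does not depend on the choice of the generic tuple.

\begin{lemma}
\label{lemma-semicontinuity}
For every $w \in (S/J)^d$ and every monomial $\mu$ we have $h_\mu(w) \leq h_\mu(u)$.
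\end{lemma}

\begin{proof}
We use the usual Gr\"obner degeneration. By \cite[Proposition 15.16]{Eis} we can give the variables integer weights such that, in each element of the reduced Gr\"obner basis of $\ker \ev_u$, the leading monomial has strictly larger weight than all the others. Write $|\tau|$ for the weight of a monomial $\tau$. The normal form of a non-standard monomial then involves only standard monomials of strictly smaller weight.

Identify both $A$ and $S/J$ with the span $V$ of the standard monomials. For $t \in \K \setminus \{0\}$ let $\theta_t \colon V \to V$ send a standard monomial $\tau$ to $t^{|\tau|} \tau$. Define
\[ a *_t b = \theta_t^{-1} \big( \theta_t(a)\, \theta_t(b) \big), \]
where the product on the right is taken in $A$. The algebra $(V, *_t)$ is isomorphic to $A$. By the choice of weights its structure constants are polynomials in $t$, and at $t = 0$ they are the structure constants of $S/J$.

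The number $h_\mu(w)$ computed in $(V, *_t)$ is the rank of a matrix whose entries are polynomials in $t$. For $t \neq 0$ this rank is at most $h_\mu(u)$, because $u$ is generic. As $\K$ is infinite, the same bound holds for $t = 0$.
\end{proof}

\begin{lemma}
\label{lemma-quadratic}
Let $\mu \in J$ be a monomial and let $q_1, \ldots, q_d \in S$ be quadratic forms. Then $\mu(q_1, \ldots, q_d) \in J$.
\end{lemma}

\begin{proof}
Let $\varphi \colon S \to S$ be the homomorphism with $\varphi(x_i) = x_i + q_i$, and let $w_i \in S/J$ be the class of $\varphi(x_i)$. For every monomial $\tau$, the polynomial $\varphi(\tau)$ is $\tau$ plus terms of higher degree, and $\tau(w)$ is its class modulo $J$. We write elements of $S/J$ in the basis of standard monomials.

If $\tau \prec \mu$ is standard, then the smallest monomial occurring in $\tau(w)$ is $\tau$. Since $\mu$ is not standard, there are $h_\mu(u)$ such monomials $\tau$. Suppose that $\mu(w) \neq 0$. As $\mu \in J$, every monomial occurring in $\mu(w)$ has degree larger than $\deg \mu$. So $\mu(w)$ and the elements $\tau(w)$ above have pairwise distinct smallest monomials, and they are linearly independent. This gives $h_\mu(w) \geq h_\mu(u) + 1$, which contradicts Lemma \ref{lemma-semicontinuity}.

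Hence $\varphi(\mu) \in J$. The ideal $J$ is homogeneous, so it contains the component of $\varphi(\mu)$ of degree $2 \deg \mu$. That component is $\mu(q_1, \ldots, q_d)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition-generic}]
Let $k$ be the least integer such that $\mu = (x_1 \cdots x_d)^k$ lies in $J$. It exists because $J$ has finite codimension, and $k \geq 1$ because $A \neq 0$. All divisors of $(x_1 \cdots x_d)^{k-1}$ are standard. So $\ev_u$ is injective on $B_k$.

Let $b_1, \ldots, b_d$ be non-negative integers with sum $d$. Apply Lemma \ref{lemma-quadratic} to $\mu$ and to a list $q_1, \ldots, q_d$ in which $x_j^2$ occurs $b_j$ times. We get
\[ x_1^{2k b_1} \cdots x_d^{2k b_d} \in J. \]
Therefore every standard monomial $x_1^{a_1} \cdots x_d^{a_d}$ satisfies $\sum_j \lfloor a_j/(2k) \rfloor \leq d-1$. Its degree is at most
\[ 2k(d-1) + (2k-1)d \leq (4k-1)d, \]
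so it lies in $P_{4k}$. The standard monomials map to a basis of $A$, hence $\ev_u(P_{4k}) = A$.

Finally, \eqref{eq-dimensions} gives $k^d \leq n \leq (4ek)^d \leq (8e)^d \lceil k/2 \rceil^d$, and $8e < 22$.
\end{proof}

We pass from polynomials to semisimple modules by evaluation at points. This is the classical interpolation argument, in the form that we need.

\begin{lemma}
\label{lemma-interpolation}
\begin{enumerate}
\item[(a)] Let $F$, $H_1, \ldots, H_\rho$ and $V_1 \supseteq \cdots \supseteq V_\rho$ be non-zero finite-dimensional subspaces of $S$ with $F H_i \subseteq V_i$. Then the multiplication $F \times \bigoplus_i H_i \to \bigoplus_i V_i$ is a restriction of $D_\nu$, where $\nu_i = \dim V_i$.
\item[(b)] Let $k \geq 1$ and $\ell = \lceil k/2 \rceil$. Then $B_\ell B_\ell \subseteq B_k$, and $D(\ell^d, \rho)$ is a restriction of the multiplication $B_\ell \times B_\ell^{\oplus \rho} \to B_k^{\oplus \rho}$.
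\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\K$ is infinite, evaluations at points of $\K^d$ span the dual of each $V_i$. Evaluations that are independent on $V_{i+1}$ are independent on $V_i$. Starting from $V_\rho$, we can thus choose points $z_1, \ldots, z_{\nu_1}$ such that, for each $i$, an element of $V_i$ is linearly determined by its values at $z_1, \ldots, z_{\nu_i}$. The values of the products $f h_i$ at these points are the numbers $f(z_p) h_i(z_p)$ with $p \leq \nu_i$, and $D_\nu$ computes them.

(b) We have $2\ell - 1 \leq k$. Choose $E \subseteq \K$ with $|E| = \ell$. Evaluation on the grid $E^d$ respects products and is an isomorphism $B_\ell \to \K^{\ell^d}$. Apply its inverse to the inputs and evaluate the outputs on $E^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-algebras}]
Let $u$ be generic, $k = k(A)$ and $\ell = \lceil k/2 \rceil$. Choose a linear section $A \to P_{4k}$ of $\ev_u$. We can multiply in $A$ by lifting both factors, multiplying the polynomials and applying $\ev_u$. So $\sigma_A$ is a restriction of the multiplication $P_{4k} \times P_{4k} \to P_{8k}$. By Lemma \ref{lemma-interpolation}(a), \eqref{eq-dimensions} and \eqref{eq-k},
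\[ R(\sigma_A) \leq \dim P_{8k} \leq (8ek)^d \leq 22^d n. \]
The map $\ev_u \colon B_k \to A$ has a linear left inverse. So the multiplication $B_\ell \times B_\ell \to B_k$ is a restriction of $\sigma_A$. By Lemma \ref{lemma-interpolation}(b) and \eqref{eq-k} we get $Q(\sigma_A) \geq \ell^d \geq 22^{-d} n$.
\end{proof}

We now fix a module $M$, together with $A$, $n$, $r$, $\lambda$, $v_i$, $M_i$ and $I_i$ as in Section \ref{section-definitions}. For a proper ideal $I \subset A$ we say that $u \in A^d$ is \emph{generic for $A/I$} if its image in $(A/I)^d$ is generic. This is a non-empty open condition, so one tuple can be generic for any finite list of quotients.

We start with the easier half of Theorem \ref{thm-modules}.

\begin{proposition}
\label{proposition-lower}
For every $1 \leq \rho \leq r$ there is an integer $a \geq 22^{-d} \lambda_\rho$ such that $D(a, \rho) \leq \sigma_M$.
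\end{proposition}

\begin{proof}
Let $u$ be generic for $A/I_1, \ldots, A/I_\rho$. Let $k$ be the least of the numbers $k(A/I_i)$ with $i \leq \rho$, and let $\ell = \lceil k/2 \rceil$. These algebras have dimensions $\lambda_i \geq \lambda_\rho$, so $\ell^d \geq 22^{-d} \lambda_\rho$ by \eqref{eq-k}. Consider the linear map
\[ \pi \colon B_k^{\oplus \rho} \to M, \qquad (f_1, \ldots, f_\rho) \mapsto \sum_{i} f_i(u) v_i. \]
It is injective. Otherwise, let $f_i$ be the last non-zero entry of a non-zero element of its kernel. Then $f_i(u) v_i \in M_{i-1}$, so $f_i(u) \in I_i$, which contradicts Proposition \ref{proposition-generic} for $A/I_i$.

For $f \in B_\ell$ and $h \in B_\ell^{\oplus \rho}$ we have $\pi(fh) = f(u) \pi(h)$. Applying a left inverse of $\pi$, we see that the multiplication $B_\ell \times B_\ell^{\oplus \rho} \to B_k^{\oplus \rho}$ is a restriction of $\sigma_M$. By Lemma \ref{lemma-interpolation}(b) we can take $a = \ell^d$.
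\end{proof}

The other half is harder because the filtration by the $M_i$ need not split. The element $v_i$ adds only $\lambda_i$ to the dimension, but it generates a submodule of dimension $\lambda_1$. Treating the generators separately would cost about $r \lambda_1$ multiplications, which can be quadratic in $n$. We will instead decompose $A$ as in \eqref{eq-splitting}. Two elementary lemmas are needed. The first goes back to Flanders \cite{Fla}.

\begin{lemma}
\label{lemma-flanders}
Let $\pi, \pi' \colon U \to V$ be linear maps of finite-dimensional spaces. If the rank of $\pi + t \pi'$ is at most the rank of $\pi$ for all $t \in \K$, then $\pi'(\ker \pi) \subseteq \im \pi$.
\end{lemma}

\begin{proof}
Suppose that $\pi(z) = 0$ and $\pi'(z) \notin \im \pi$. Let $\pi(y_1), \ldots, \pi(y_s)$ be a basis of $\im \pi$. The vectors $(\pi + t\pi')(y_1), \ldots, (\pi + t\pi')(y_s), \pi'(z)$ are independent for $t = 0$, hence also for some $t \neq 0$. For that $t$ they all lie in the image of $\pi + t\pi'$, because $(\pi + t\pi')(z) = t \pi'(z)$. This is a contradiction.
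\end{proof}

\begin{lemma}
\label{lemma-packing}
Let $a, \rho$ be positive integers with $a \rho \leq \Lambda_\rho$. Then $D(a, \rho) \leq 2 \cdot D_\lambda$.
\end{lemma}

\begin{proof}
We have $\sum_p \min(\lambda'_p, \rho) = \lambda_1 + \cdots + \lambda_\rho = \Lambda_\rho$. By \eqref{eq-columns}, the tensor $2 \cdot D_\lambda$ therefore restricts to a direct sum of tensors $D(1, c)$ whose lengths $c$ are at most $\rho$ and add up to at least $2a\rho$. Collect these summands into groups one by one, closing a group as soon as its total length reaches $\rho$. A closed group has total length less than $2\rho$, so we can close $a$ groups. Using the same scalar in two summands shows that $D(1, c+c') \leq D(1,c) \oplus D(1,c')$. So each closed group restricts to $D(1, \rho)$.
\end{proof}

The next proposition is the main step. It enlarges any proper ideal by a subspace whose action on the whole of $M$ is cheap.

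\begin{proposition}
\label{proposition-step}
Let $I \subset A$ be an ideal of codimension $m \geq 1$. Then $m \leq 22^d \lambda_1$. Moreover, there is a subspace $Y \subseteq A$ such that $I + Y$ is an ideal of codimension at most $(1 - 22^{-d})\, m$ and
\[ \sigma_M|_Y \leq (4 \cdot 25^d) \cdot D_\lambda. \]
\end{proposition}

\begin{proof}
Let $u \in A^d$ be generic for $A/I$, and put $k = k(A/I)$ and $\ell = \lceil k/2 \rceil$. For $\rho \geq 1$ and $w \in M^\rho$ consider the linear map
\[ \pi_w \colon B_\ell^{\oplus \rho} \to M, \qquad (f_1, \ldots, f_\rho) \mapsto \sum_i f_i(u) w_i. \]
Let $\rho$ be the least integer for which no $\pi_w$ is injective, and choose $w \in M^\rho$ such that $\pi_w$ has the largest possible rank. Pick a non-zero element of $\ker \pi_w$, and let $g \in B_\ell$ be one of its non-zero entries, say the $j$-th.

For $y \in M$ let $w' \in M^\rho$ have $y$ in position $j$ and zeros elsewhere. Since $\pi_w + t \pi_{w'} = \pi_{w + t w'}$, Lemma \ref{lemma-flanders} gives $g(u) y \in \im \pi_w$. Thus there is a linear map $\beta \colon M \to B_\ell^{\oplus \rho}$ with
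\begin{equation}
\label{eq-beta}
g(u)\, y = \pi_w(\beta(y)) \qquad \text{for all } y \in M.
\end{equation}

We claim that $\rho \geq 2$. If $\rho = 1$, then $g(u) w_1 = 0$, so $g(u)$ annihilates $\im \pi_w$. By \eqref{eq-beta} we get $g(u)^2 M = 0$, that is, $g^2(u) = 0$ in $A$. But $g^2$ is a non-zero element of $B_k$, and $B_k$ injects into $A/I$. This proves the claim.

By the minimality of $\rho$, both $B_\ell$ and $B_\ell^{\oplus (\rho-1)}$ admit injective maps of the above form. Hence
\[ \ell^d \leq \lambda_1 \qquad \text{and} \qquad (\rho - 1)\, \ell^d \leq \Lambda_{\rho-1}. \]
The first inequality and \eqref{eq-k} give $m \leq 22^d \lambda_1$.

Now put $Y = g(u) \ev_u(P_{4k})$. Since $\ev_u(P_{4k}) + I = A$, we have $I + Y = I + g(u) A$, and this is an ideal. It contains the image of $g B_\ell \subseteq B_k$, which injects into $A/I$. So its codimension is at most $m - \ell^d \leq (1 - 22^{-d})\, m$.

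For $f \in P_{4k}$ and $y \in M$, equation \eqref{eq-beta} gives
\[ \big( g(u) f(u) \big)\, y = \sum_{i=1}^{\rho} \big( f \, \beta(y)_i \big)(u)\, w_i. \]
Choose a linear section $Y \to P_{4k}$ of the map $f \mapsto g(u) f(u)$. The formula then exhibits $\sigma_M|_Y$ as a restriction of the multiplication $P_{4k} \times B_\ell^{\oplus \rho} \to P_{4k+\ell}^{\oplus \rho}$. Here $\dim P_{4k+\ell} \leq (9e\ell)^d \leq 25^d \ell^d$. Using Lemma \ref{lemma-interpolation}(a), then $\rho \leq 2(\rho-1)$, and then Lemma \ref{lemma-packing}, we obtain
\[ \sigma_M|_Y \;\leq\; 25^d \cdot D(\ell^d, \rho) \;\leq\; (2 \cdot 25^d) \cdot D(\ell^d, \rho - 1) \;\leq\; (4 \cdot 25^d) \cdot D_\lambda. \qedhere \]
\end{proof}

Once the codimension has dropped to $n/r$, a single subspace finishes the decomposition.

\begin{proposition}
\label{proposition-last}
Let $I \subset A$ be an ideal of codimension $m$, where $1 \leq m \leq n/r$. Then there is a subspace $Y \subseteq A$ with $I + Y = A$ and $\sigma_M|_Y \leq (3 \cdot 22^d) \cdot D_\lambda$.
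\end{proposition}

\begin{proof}
Let $u$ be generic for $A/I$ and for $A/I_1, \ldots, A/I_r$. Put $k = k(A/I)$, $k_i = k(A/I_i)$ and $Y = \ev_u(P_{4k})$. Then $I + Y = A$. Likewise $M_i = M_{i-1} + \ev_u(P_{4k_i})\, v_i$ for each $i$, so the map
\[ \bigoplus_{i=1}^r P_{4k_i} \to M, \qquad (f_1, \ldots, f_r) \mapsto \sum_i f_i(u) v_i \]
is surjective.

For $i \leq r$ let $\nu_i = \max(m, \lambda_i)$ and $t_i = \lfloor \nu_i^{1/d} \rfloor$. The numbers $t_i$ are non-increasing, and $k, k_i \leq t_i$ by \eqref{eq-k}. Choosing linear sections, we see that $\sigma_M|_Y$ is a restriction of the multiplication
\[ P_{4k} \times \bigoplus_i P_{4k_i} \to \bigoplus_i P_{8t_i}. \]
Since $\dim P_{8t_i} \leq 22^d \nu_i$, Lemma \ref{lemma-interpolation}(a) gives $\sigma_M|_Y \leq 22^d \cdot D_\nu$.

The first $m$ columns of $\nu$ have length $r$, and the others are columns of $\lambda$. So $D_\nu \leq D(m, r) \oplus D_\lambda$. As $mr \leq n = \Lambda_r$, Lemma \ref{lemma-packing} gives $D_\nu \leq 3 \cdot D_\lambda$.
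\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-modules}]
Proposition \ref{proposition-step} for the zero ideal gives
\begin{equation}
\label{eq-dimA}
\dim A \leq 22^d \lambda_1 \leq 22^d n.
\end{equation}
Start with $I = 0$, and replace $I$ by the ideal $I + Y$ of Proposition \ref{proposition-step} as long as the codimension of $I$ exceeds $n/r$. Each step multiplies the codimension by at most $\exp(-22^{-d})$. By \eqref{eq-dimA} the number of steps is at most
\[ s = \lceil 22^d \ln (22^d r) \rceil. \]
If the final ideal is proper, apply Proposition \ref{proposition-last} to it. The subspaces $Y$ produced along the way add up to $A$. By \eqref{eq-splitting},
\[ \sigma_M \leq (4 \cdot 25^d s + 3 \cdot 22^d) \cdot D_\lambda. \]
For a large enough absolute constant $C$ the coefficient is at most $\kappa$. Since $R(D_\lambda) \leq n$, we also get $R(\sigma_M) \leq \kappa n$.

For the opposite restriction, divide the parts $\lambda_i$ into the groups $2^j \leq i < 2^{j+1}$, where $0 \leq j \leq \lfloor \log r \rfloor$. The $j$-th group has at most $2^j$ parts, each at most $\lambda_{2^j}$. Proposition \ref{proposition-lower} gives $D(\lambda_{2^j}, 2^j) \leq 22^d \cdot \sigma_M$. Hence
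\[ D_\lambda \;\leq\; \bigoplus_{j} D(\lambda_{2^j}, 2^j) \;\leq\; \big( 22^d (1 + \lfloor \log r \rfloor) \big) \cdot \sigma_M. \]

Finally, Proposition \ref{proposition-lower} for $\rho = 1$ and \eqref{eq-dimA} give $Q(\sigma_M) \geq 22^{-d} \lambda_1 \geq 22^{-2d} \dim A$. The bounds $R(\sigma_M) \geq n$ and $Q(\sigma_M) \leq \dim A$ come from the flattenings.
\end{proof}

\begin{remark}
\label{remark-exponential}
The algebras in the proof of Corollary \ref{corollary-barrier}(a) have subrank at most $2^{-d/13} n$. So an exponential factor is necessary in both subrank bounds. The $j$-th tensor power of the module in Example \ref{example-four} has $d = 4j$, $n = 4^j$ and rank at least $\dim A = (5/4)^{d/4} n$. So it is also necessary in the rank bound of Theorem \ref{thm-modules}.

A bound $R(\sigma_A) \leq 2^{o(d)} n$ in Theorem \ref{thm-algebras} would imply $\omega = 2$. Indeed, applied to the powers $A^{\otimes j}$, it would give $\widetilde{R}(\sigma_A) = \dim A$ for every $A$. Every bilinear map $\K^N \times \K^N \to \K^N$ is a restriction of the structure tensor of a graded commutative algebra $\K \oplus (\K^N \oplus \K^N) \oplus \K^N$, so it would have asymptotic rank at most $3N+1$. For matrix multiplication this means $\omega = 2$.
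\end{remark}

\section{Characteristic zero}
\label{section-characteristic-zero}

In characteristic zero, Lemma \ref{lemma-quadratic} places the standard monomials between a simplex and its double. This improves the constants.

\begin{proposition}
\label{proposition-zero}
Let $\K$ have characteristic zero and let $A$ be an algebra of dimension $n$ generated by $d$ elements. There is an integer $\delta \geq 1$ such that, for every generic $u \in A^d$, the map $\ev_u$ is injective on $S_{\leq \delta - 1}$ and maps $S_{\leq 2\delta - 1}$ onto $A$. Consequently,
\[ 4^{-d} n \leq Q(\sigma_A) \leq R(\sigma_A) \leq 4^d n. \]
\end{proposition}

\begin{proof}
Let $\mu$ be a monomial of least degree in $J$, and let $\delta$ be this degree. Then $\ev_u$ is injective on $S_{\leq \delta-1}$. Apply Lemma \ref{lemma-quadratic} to $\mu$, with every $q_i$ equal to $(x_1 + \cdots + x_d)^2$. We get $(x_1 + \cdots + x_d)^{2\delta} \in J$. In characteristic zero all monomials of degree $2\delta$ occur in this polynomial. Since $J$ is a monomial ideal, they all lie in $J$. So $\ev_u(S_{\leq 2\delta-1}) = A$.

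For $i, j \geq 1$ we have $j(2\delta-1) + i \leq 2j(\delta - 1 + i)$. Since $\dim S_{\leq a} = \prod_{i=1}^d (a+i)/i$, it follows that
\begin{equation}
\label{eq-powers}
\dim S_{\leq j(2\delta-1)} \leq (2j)^d \dim S_{\leq \delta-1} \leq (2j)^d n.
\end{equation}
As in the proof of Theorem \ref{thm-algebras}, the case $j = 2$ gives $R(\sigma_A) \leq 4^d n$.

For the subrank let $b = \lfloor (\delta-1)/2 \rfloor$. The multiplication $S_{\leq b} \times S_{\leq b} \to S_{\leq \delta-1}$ is a restriction of $\sigma_A$. Evaluating at points that give a basis of the dual of $S_{\leq b}$, we get $Q(\sigma_A) \geq \dim S_{\leq b}$. For $i \geq 1$ we have $2\delta - 1 + i \leq 4b + 3 + i \leq 4(b+i)$. Hence $n \leq \dim S_{\leq 2\delta-1} \leq 4^d \dim S_{\leq b}$.
\end{proof}

The same argument applies to products of more than two factors. It turns a decomposition of a form along a finite scheme, as in the definition of cactus rank, into a sum of powers.

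\begin{corollary}
\label{corollary-waring}
Let $\K$ be algebraically closed of characteristic zero. Let $F$ be a form of degree $j$, in any number of variables, that lies in the linear span of a finite subscheme $Z$ of the Veronese variety. Suppose that $Z$ has length $n$ and that all its tangent spaces have dimension at most $d$. Then $F$ is a sum of at most $(2j)^d n$ powers of linear forms.
\end{corollary}

\begin{proof}
We can embed the connected components of $Z$ at distinct points of the affine $d$-space. So the coordinate ring $A$ of $Z$ is generated by $d$ elements. View $F$ as a polynomial function on a vector space $V$. After trivializing $\mathcal{O}(1)$ on $Z$, the assumption on $F$ says that $F(y) = \xi(\iota(y)^j)$ for a linear map $\iota \colon V \to A$ and a functional $\xi \in A^*$.

Take $u$ and $\delta$ as in Proposition \ref{proposition-zero}, and lift $\iota$ to a linear map $y \mapsto f_y$ with values in $S_{\leq 2\delta-1}$. By \eqref{eq-powers}, the functional $\xi \circ \ev_u$ on $S_{\leq j(2\delta-1)}$ is a linear combination of evaluations at no more than $(2j)^d n$ points $z_p$, with some coefficients $c_p$. Then $F(y) = \sum_p c_p\, f_y(z_p)^j$, and each $f_y(z_p)$ is a linear form in $y$. The coefficients can be absorbed into these forms, since $\K$ is algebraically closed.
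\end{proof}

\end{document}
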